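# THE MINIMAX RISK OF SPECTRAL DENSITY ESTIMATION AT EVERY FREQUENCY FOR POISSON-SAMPLED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian process on the real line, stationary or intrinsic, is observed at Poisson times of known rate, possibly with white Gaussian measurement error. We determine, up to constant factors, the minimax relative mean squared error for its spectral density at a given frequency. The density is Hölder smooth at that frequency and lies within a factor of two of a nonincreasing envelope that has bounded log-log slope and the same local smoothness. The constants do not depend on the frequency, sampling rate, record length or error variance. Above the sampling rate, the risk is a function of expected pair counts in which each observation is weighted by an inverse kriging variance. It is attained by replacing products of observations with products of interpolation residuals. For error-free data and Matérn envelopes of noninteger smoothness we evaluate the risk, which can be smaller by a power of the sample size than that of every fixed-weight quadratic estimator. Above the sampling rate, an estimator that needs only upper bounds on the slope and the smoothness comes within a power of a logarithm of the optimum, in probability.

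*Key words and phrases:* Divided difference, intrinsic random function, kriging, minimax risk, non-gridded data, Poisson sampling.

## 1. Introduction

Let $X$ be a Gaussian process on $\mathbb R$ with mean zero and spectral density $f$. Suppose that we record the times $t_i$ and the values

$$Z(t_i)=X(t_i)+\varepsilon_i. \tag{1.1}$$

The $t_i$ form a Poisson process of known rate $\varrho$ on $[0,T]$, the $\varepsilon_i$ are independent $N(0,\tau^2)$ with $\tau\ge0$, and the process, times and errors are mutually independent. Write $N=\varrho T$. Poisson sampling does not alias (Shapiro and Silverman (1960)), so $f$ is identified at every frequency. It remains to ask how accurately $f(\nu)$ can be recovered, especially when $\nu$ is many times $\varrho$. Since $f(\nu)$ is then small, accuracy has to be measured by relative error.

Masry (1978) analyzed smoothed periodograms under Poisson sampling at a fixed frequency. Huang, Hsing, and Cressie (2011) treated non-gridded spectral estimation as a regularized inverse problem for the products $X(t_i)X(t_j)$. Their estimator is expressed through counts of pairs at each lag, and they bounded its absolute error up to a cutoff, for which they recommended three to four times $\pi\varrho$. Intrinsic random functions and higher smoothness were left for later work. Much higher frequencies are considered by Eyer and Bartholdi (1999) and Broersen (2008), and Tummers and Passchier (2001) report gains at high frequencies from normalizing the products locally. Yang and Zhu (2015) add a parametric tail beyond the cutoff, and Geoga and Beckman (2025) reduce leakage by quadrature weights. Bardet and Bertrand (2010) and Kartsioukas, Stoev, and Hsing (2023) obtain rates at fixed frequencies as the design becomes dense, the latter with minimax results on grids. Castruccio (2026) treats parametric efficiency. None of these works determines the nonparametric risk when $\nu/\varrho$ is large.

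In this paper we determine the order of that risk for all $\nu,\varrho,T$ and $\tau$. We assume that $f$ is Hölder of order $\beta$ at $\nu$ and comparable to a nonincreasing envelope $f_0$ with bounded log-log slope; see (C1) and (C2). No power law is required. For $\nu\ge\varrho$, the minimax relative mean squared error has exact order

$$\sum_{k\ge0}\min\{4^{-\beta k},\,4^k/n_k\}. \tag{1.2}$$

Here $n_k$ is an expected number of pairs at lag about $2^k/\nu$, each observation being weighted by $\nu f_0(\nu)$ divided by its kriging variance. Formula (1.2) says how ill-posed the inverse problem is at each frequency and lag. The answer depends on the envelope at other frequencies, and it is often governed by rare clusters of sampling times.

Section 2 constructs the estimator. Section 3 states the risk formula, evaluates it for Matérn envelopes, and makes a comparison with estimators based on raw products. Section 4 treats an unknown envelope and smoothness, and Section 5 contains a discussion. The proofs are collected in the Appendix.

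## 2. Methodology

For a finite signed measure $\lambda$ with compact support, write $\lambda(u)=\int u\,d\lambda$ and $\hat\lambda(\omega)=\int e^{i\omega t}\lambda(dt)$. We say that a measurable, mean-square continuous process $X$ has the even spectral density $f$ if

$$\mathbb E\lambda(X)^2=\int|\hat\lambda(\omega)|^2f(\omega)\,d\omega \tag{2.1}$$

whenever the right side is finite. This covers stationary processes and, when $f$ is not integrable at zero, intrinsic random functions (Matheron (1973)). The estimator is tuned to an even envelope $f_0$ that satisfies the following condition.

**(C1)** On $(0,\infty)$, $f_0$ is positive and nonincreasing, $\int_1^\infty f_0<\infty$, and $\omega^{2M-1}f_0(\omega)$ is nondecreasing, for an integer $M\ge2$.

For finitely supported $\lambda$, define

$$Q(\lambda)=\int|\hat\lambda|^2f_0+\tau^2\sum_t\lambda\{t\}^2\in[0,\infty].$$

When finite, this is the variance of $\lambda(Z)$ under $f_0$. For a finite set $F$, the divided difference $\delta_F$ is the measure with mass $\prod_{z\in F\setminus w}(w-z)^{-1}$ at each $w\in F$. For $x\in F$, put

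$$e(x,F)=\delta_F(Z)\prod_{z\in F\setminus x}(x-z).$$

This is $Z(x)$ minus its Lagrange interpolant from $F\setminus x$. We apply $Q$ to a residual through the measure that defines it.

Choose the unit of time so that $\min(\varrho,\nu)=1$. Set $r=1/\nu$, $m=3M$, $\bar d=2^{m+3}$, and

$$\mathcal D=\{d\in\mathbb R^m: d_1\ge r,\ d_{j+1}\ge2d_j,\ d_m\le\bar d\}.$$

Given the smoothness $\beta>0$, fix a bounded real function $\phi$ on $[0,1]$ that is orthogonal to polynomials of degree at most $2m$ and has $\hat\phi(\xi)=1+O(|\xi-1|^\beta)$ near $\xi=1$. Such a function exists because the $t^j$, $t^j\cos t$ and $t^j\sin t$ are linearly independent. Write

$$\phi_a(x)=\nu\phi(\nu(x-a)),\qquad Y(a)=\int\phi_a(x)X(x)\,dx.$$

The spectral density of $Y$ equals $f(\nu)$ at $\nu$. We therefore seek unbiased estimators of the products $Y(a)Y(a+t)$.

Fix $a$, a lag $t\ge0$, and $d,d'\in\mathcal D$. Consider two points $x\in[a,a+r]$ and $y\in[a+t,a+t+r]$, together with the *anchors*

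$$z_j=a-d_j,\qquad z_j'=a+t+r+d_j',\qquad 1\le j\le m. \tag{2.2}$$

A *corrected product* is an expression of one of the following two forms, where $F\ni x$ and $F'\ni y$ are subsets of these $2m+2$ points:

$$U=e(x,F)\,e(y,F'),\quad\text{with } y\notin F\text{ or }x\notin F'; \tag{2.3}$$

$$U=\tfrac12\,e(x,F)\,e(y,F),\quad\text{with } x,y\in F. \tag{2.4}$$

For every path of $X$, averaging over the errors gives

$$\mathbb E_\varepsilon\iint\phi_a(x)\phi_{a+t}(y)\,U\,dx\,dy=Y(a)Y(a+t). \tag{2.5}$$

The simplest case of (2.4) is the variogram term $-\{Z(x)-Z(y)\}^2/2$.

Let $\mu_t(d,d')$ be the product of the values of $Q$ for the two residuals in $U$, evaluated at $x=a$ and $y=a+t+r$. If $\nu\ge\varrho$ and $t\le1$, choose the corrected product that minimizes $\mu_t(d,d')$. Otherwise use the *one-sided* product, which is (2.3) with $F=\{x,z_1,\dots,z_m\}$ and $F'=\{y,z_1',\dots,z_m'\}$. Let $p_t$ be the probability density on $\mathcal D^2$ proportional to $1/\mu_t$, and define

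$$\hat U(a,t)=\varrho^{-2m-2}\sum\phi_a(x)\phi_{a+t}(y)\,p_t(d,d')\,U.$$

The sum runs over tuples $(x,y,z,z')$ of distinct sampling times, with $d,d'$ given by (2.2). For $T\ge4\bar d$ and a bounded function $W$ supported in $[0,T/8]$, put

$$\hat\theta(W)=\frac4{\pi T}\int_{T/4}^{T/2}\int_0^\infty W(t)\cos(\nu t)\,\hat U(a,t)\,dt\,da. \tag{2.6}$$

Finally, fix a smooth even function $w$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. The estimator with lag cutoff $L$ is

$$\hat f_L=\hat\theta(w(\cdot/L)). \tag{2.7}$$

Several ingredients have precedents. Filters with vanishing moments are used by Bardet and Bertrand (2010), divided differences on irregular designs by Loh (2015), and flat-top windows by Politis and Romano (1995). Aronow and Lopatto (2026) correct close pairs by polynomial interpolation in a regression variance problem.

## 3. The Minimax Risk

### 3.1. A formula for general envelopes

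Fix $\beta,B>0$. Let $\mathcal F$ consist of the even functions $f$ with $f_0/2\le f\le2f_0$ for which some polynomial $P$ of degree less than $\beta$ satisfies

$$|f(\omega)-P(\omega/\nu-1)|\le Bf_0(\nu)\,|\omega/\nu-1|^\beta,\qquad \nu/2\le\omega\le2\nu. \tag{3.1}$$

No smoothness is required elsewhere. We need one more condition on the envelope.

**(C2)** The function $f_0$ satisfies (3.1) with $B/2$ in place of $B$.

The minimax risk is

$$\mathcal R=\inf_{\hat f}\ \sup\ \mathbb E\{\hat f/f(\nu)-1\}^2,$$

where the supremum is over mean-zero Gaussian processes with spectral density in $\mathcal F$. The estimators may depend on $f_0$ and $\tau$.

Let $\sigma_i^2$ be the infimum of $Q(\lambda)$ over measures with mass one at $t_i$ whose other atoms are sampling times at distance at least $1/\nu$ from $t_i$. Thus $\sigma_i^2$ is the kriging variance under $f_0$ when a block of radius $1/\nu$ is left out. Define

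$$n_k=\mathbb E\sum_{i,j}\frac{\{\nu f_0(\nu)\}^2}{\sigma_i^2\sigma_j^2}\ \mathbb I\big(2^k\le\nu(t_j-t_i)<2^{k+1}\big),\qquad k\ge0. \tag{3.2}$$

Neither $\mathcal R$ nor $n_k$ depends on the unit of time. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $M$, $\beta$ and $B$.

**Theorem 1.** *Assume* (C1) *and* (C2)*, and let $T,\varrho,\nu>0$ and $\tau\ge0$ be arbitrary.*

(i) *If $\nu\ge\varrho$, then*

$$\mathcal R\asymp\sum_{k=0}^\infty\min\Big\{4^{-\beta k},\ \frac{4^k}{n_k}\Big\}. \tag{3.3}$$

(ii) *If $\nu<\varrho$, then*

$$\mathcal R\asymp\min\Big\{1,\ \frac1{T\nu}\Big(1+\frac{\tau^2+\int_\varrho^\infty f_0}{\varrho f_0(\nu)}\Big)^2\Big\}^{2\beta/(2\beta+1)}. \tag{3.4}$$

*In each case the order is attained by* (2.7) *for a suitable $L$, or else by the zero estimator.*

**Remark.** Part (ii) has the classical form, with the power above the sampling rate acting as measurement error. In part (i) the effective noise level varies with the lag. At short lags each member of a pair helps to predict the other, and both can use the same neighbors.

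### 3.2. Power-law envelopes

Take $f_0(\omega)=(\alpha^2+\omega^2)^{-s-1/2}$ with $s>0$. This is the Matérn family, and $\alpha=0$ gives fractional Brownian motion and its integrals. Conditions (C1) and (C2) hold with $M=\lceil s\rceil+1$ and any $B$ above a constant depending on $s$ and $\beta$. For integers $a,b\ge0$, define

$$\kappa_a=a+2(s-a)_+,\qquad \kappa_*=\min_a\kappa_a,\qquad \gamma_{ab}=\min_{c\in\mathbb Z,\ c\ge a+b+1}\{c+4(s-c)_+\}.$$

**Corollary 2.** *For this envelope, let $s$ be noninteger, $\tau=0$, $0\le\alpha\le\varrho\le\nu$, and $\zeta=\nu/\varrho$. Constants may also depend on $s$. If the fractional part of $s$ is neither $1/4$ nor $1/2$, then*

$$\mathcal R\asymp\min\Big\{1,\ \Big(\frac{\zeta^{1+2\kappa_*}}N\Big)^{\frac{2\beta}{2\beta+1}},\ \min_{0\le a,b\le\lceil s\rceil}\Big(\frac{\zeta^{\gamma_{ab}}}N\Big)^{\frac{2\beta}{2\beta+2+\kappa_a+\kappa_b-\gamma_{ab}}}\Big\}. \tag{3.5}$$

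*For those two fractional parts,* (3.5) *holds up to a factor $\log^2(1+\zeta)$. For $s=1/2$ the exact order is*

$$\mathcal R\asymp\min\Big\{1,\ \Big(\frac{\zeta^3}{N\log^2(1+\zeta)}\Big)^{\frac{2\beta}{2\beta+1}},\ \Big(\frac\zeta N\Big)^{\frac{2\beta}{2\beta+3}}\Big\}. \tag{3.6}$$

The term indexed by $(a,b)$ comes from pairs whose members have $a$ and $b$ companions at distance of order $1/\nu$. As $\nu$ grows, the dominant type of cluster changes, and so does the exponent of $N$. In (3.6) the exponent passes from that of a direct problem to that of a problem that is ill-posed of degree one.

### 3.3. Comparison with estimators based on raw products

**Theorem 3.** *Assume* (C1)*,* (C2) *and $R_0=\int f_0<\infty$. Let $\hat f=\sum_{i,j}b(t_i,t_j)Z(t_i)Z(t_j)$, where $b$ is any bounded, symmetric, nonrandom function. Then, over stationary processes,*

$$\sup_{f\in\mathcal F}\mathbb E\{\hat f/f(\nu)-1\}^2\gtrsim\min\Big\{1,\ \frac{R_0^2}{N\varrho\,\nu f_0(\nu)^2}\Big\}^{2\beta/(2\beta+1)}.$$

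The class contains Masry's estimator and its tapered versions. It does not literally contain the estimator of Huang, Hsing, and Cressie (2011), whose weights involve observed pair counts.

For example, take the Ornstein–Uhlenbeck envelope $s=1/2$, with $\alpha=\varrho$, $\beta=2$ and $\nu=\varrho N^{1/3}$. Every estimator in Theorem 3 then has maximal risk bounded away from zero, whereas $\mathcal R\asymp N^{-8/21}$.

## 4. Unknown Envelope and Smoothness

The choices of $U$, $p_t$ and $L$ above use $f_0$, $\tau$ and $\beta$. They can be made from the data instead. We split the lags into dyadic levels, estimate the variance attached to each type of cluster, use the best type at each level, and threshold the level estimates as in Donoho and Johnstone (1994). The construction is given with the proof.

**Theorem 4.** *Let $\nu\ge\varrho$ and $N\ge3$. There is an estimator $\tilde f$, depending only on the data, $T,\varrho,\nu,M$ and a number $\bar\beta$, with the following property. For all $\tau\ge0$, $\beta\le\bar\beta$, and $B,f_0$ satisfying* (C1) *and* (C2)*,*

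$$\sup_{f\in\mathcal F}\mathbb P\Big(\{\tilde f/f(\nu)-1\}^2>C(\log N)^{C}\,\mathcal R\Big)\le\frac C{\log N},$$

*where $C$ depends only on $M,\beta,\bar\beta$ and $B$.*

## 5. Discussion and Conclusions

Our results concern Gaussian processes on the line, Poisson times of known rate, and monotone envelopes. Spectral lines and spectra that decay faster than every power are excluded. The constants have not been optimized, and we make no claim about numerical performance. A spatial version would need a substitute for Lemma A.1, which shows that on the line, for a bounded number of points, some Lagrange interpolant is within a constant factor of the kriging predictor.

Within this setting, we have shown that

1. the order of the minimax risk can be determined at every frequency, with no logarithmic gap, for stationary and intrinsic processes alike;
2. above the sampling rate, pair counts determine the risk once they are weighted by inverse kriging variances;
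3. corrected products attain this risk, while raw products with fixed weights can lose a power of $N$.

## Appendix

We use the multivariate Mecke formula (Last and Penrose (2017, Theorem 4.4)). It states that the expectation of a sum over distinct $n$-tuples of Poisson points equals $\varrho^n$ times the integral of the expected summand, with the $n$ points added to the process.

**Proof of (2.5).** In (2.3), suppose that $x\notin F'$; the other case is symmetric. The residual $e(x,F)$ is $Z(x)$ minus a polynomial in $x$ of degree at most $2m$. Integrating over $x$ and its error gives $Y(a)e(y,F')$, and we then integrate over $y$ and its error.

In (2.4), let $G=F\setminus\{x,y\}$, $P(u)=\prod_{z\in G}(u-z)$ and $\xi(u)=e(u,G\cup\{u\})$. Then $e(x,F)=\xi(x)-\xi(y)P(x)/P(y)$, and likewise for $y$. Hence

$$U=\xi(x)\xi(y)-\frac{\xi(x)^2}{2P(x)}P(y)-\frac{\xi(y)^2}{2P(y)}P(x).$$

The first term has the form (2.3). The second is a polynomial in $y$ and the third is a polynomial in $x$, so both integrate to zero. ∎

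**Proof of Theorem 1.** We begin with five lemmas. Let $\Phi$ be the measure on $(0,\infty]$ with density $f_0$ and an atom $\tau^2$ at infinity. For a finite set $F$ and $w,x\in F$, define

$$D_w(F)=\int\prod_{z\in F\setminus w}\min\{\omega,|z-w|^{-1}\}^2\,\Phi(d\omega),$$

$$D(F)=\max_{w\in F}D_w(F),\qquad S(x,F)=D(F)\prod_{z\in F\setminus x}|x-z|^2.$$

We use the convention $0\cdot\infty=0$. The first lemma is an analogue of the divided-difference criterion of Whitney (1934). The interpolating function in its proof is of a kind standard in super-resolution; see Li and Liao (2021).

**Lemma A.1.** *Let $E$ have at most $n$ points, and let $\lambda$ be supported on $E$. Constants may depend on $n$.*

(a) *For $w\in E$, $Q(\lambda)\gtrsim\lambda\{w\}^2\int\prod_{z\in E\setminus w}\min(1,\omega|z-w|)^2\,\Phi(d\omega)$.*

(b) *$Q(\delta_E)\asymp D(E)$, and hence $Q(e(x,E))\asymp S(x,E)$.*

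(c) *If $Q(\lambda)<\infty$, then $\lambda=\sum_Fc_F\delta_F$ over sets $F\subset E$ with $|F|\le M+1$, where $c_F^2D(F)\lesssim Q(\lambda)$.*

(d) *The kriging variance $\sigma^2(x,E)=\inf\{Q(\lambda):\operatorname{supp}\lambda\subset E,\ \lambda\{x\}=1\}$ satisfies $\sigma^2(x,E)\asymp\min_{x\in F\subset E}S(x,F)$.*

**Proof.** (a) The bound for the atom at infinity is immediate. Take $w=0$ and denote the product by $\Pi(\omega)$. For $0<\omega<\infty$, put $\omega_z=\min(\omega/n,1/|z|)$ and

$$v(t)=\frac{\sin(\omega t/n)}{\omega t/n}\prod_{z\in E\setminus 0}\frac{\sin(\omega_z(z-t))}{\sin(\omega_zz)}.$$

Then $\lambda(v)=\lambda\{0\}$, the transform of $v$ is supported in $[-\omega,\omega]$, and $\|v\|_2^2\lesssim1/\{\omega\Pi(\omega)\}$. Since $\Pi$ is nondecreasing, the Cauchy–Schwarz inequality gives

$$\lambda\{0\}^2\int_0^\omega\Pi\le\lambda\{0\}^2\,\omega\Pi(\omega)\lesssim\int_{-\omega}^\omega|\hat\lambda|^2.$$

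Integrating against the positive measure $-df_0(\omega)$ proves (a).

(b) The lower bound follows from (a). For the upper bound, split $E$ into groups $G$ at the gaps longer than $1/\omega$, and put $P_G(t)=\prod_{z\in E\setminus G}(t-z)$. Then $\delta_E(u)=\sum_G\delta_G(u/P_G)$. If $t$ is in the convex hull of $G$, $w\in G$ and $z\notin G$, then $|t-z|\ge1/\omega$ and $|t-z|\gtrsim|w-z|$. Bounding the divided difference by the derivative of order $|G|-1$ gives

$$|\delta_G(e^{i\omega\cdot}/P_G)|\lesssim\omega^{|G|-1}\prod_{z\notin G}|w-z|^{-1}\lesssim\prod_{z\in E\setminus w}\min\{\omega,|z-w|^{-1}\}.$$

Now square and integrate. The error variance is accounted for by $\omega=\infty$.

(c) Choose $w$ with $D_w(E)=D(E)$, and put $c=\lambda\{w\}\prod_{z\ne w}(w-z)$. By (a) and (b),

$$Q(c\delta_E)\lesssim c^2D(E)\lesssim Q(\lambda).$$

Thus $\lambda-c\delta_E$ is supported on $E\setminus w$, and its $Q$ is $\lesssim Q(\lambda)$. Induction gives the expansion without the restriction on $|F|$.

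Suppose that $|F|\ge M+2$, and let $h$ be the diameter of $F$. Then $\delta_F=(\delta_{F'}-\delta_{F''})/h$, where $F'$ and $F''$ each omit an endpoint. By (C1), the integrand of $D_w(F')$ times $f_0$ is nondecreasing on $(0,1/h)$. The range $\omega\ge1/(2h)$ therefore carries at least half of that integral. On this range, the additional factor in $D_w(F)$ is at least $1/(4h^2)$. Hence $D(F')\le8h^2D(F)$, and likewise for $F''$. Repeating the reduction proves (c).

(d) The upper bound follows from (b). If $\lambda\{x\}=1$ and $Q(\lambda)<\infty$, some $F\ni x$ in (c) has $|c_F|\gtrsim\prod_{z\in F\setminus x}|x-z|$. For this set, $S(x,F)\lesssim Q(\lambda)$. ∎

If every pairwise distance changes by a bounded factor, so do $D$, $S$ and, by (d), all kriging variances. We refer to this as *stability*.

For $\ell\ge r$ and $d,d'\in\mathcal D$, put

$$E=E(\ell,d,d')=\{0,\ell\}\cup\{-d_j\}\cup\{\ell+d_j'\},\qquad 
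\Gamma(\ell)=\int_{\mathcal D^2}\frac{dd\,dd'}{\sigma^2(0,E)\,\sigma^2(\ell,E)}.$$

Stability gives $\Gamma(\ell)\asymp\Gamma(\ell')$ when $\ell\asymp\ell'$. By Lemma A.1(a) and (C1),

$$\min\{\sigma^2(0,E),\sigma^2(\ell,E)\}\gtrsim\Phi[1/r,\infty]\gtrsim f_0(1/r)/r. \tag{A.1}$$

Write $S(d)=S(0,\{0,-d_1,\dots,-d_m\})$. Since the $d_j$ grow geometrically, $D_w\lesssim D_0$ for every anchor $w$ in this set. Hence

$$S(d)\asymp\int\prod_j\min(1,\omega d_j)^2\,\Phi(d\omega). \tag{A.2}$$

**Lemma A.2.** *Let $\ell=t+r$. The best corrected product has $\mu_t(d,d')\asymp\sigma^2(0,E)\sigma^2(\ell,E)$. If $\ell\ge1$, then $\sigma^2(0,E)\asymp S(d)$ and $\sigma^2(\ell,E)\asymp S(d')$, so the one-sided product has this order too.*

**Proof.** Write $x=0$, $y=\ell$, and $\sigma_x^2,\sigma_y^2$ for the two kriging variances. Clearly $\mu_t\ge\sigma_x^2\sigma_y^2$. By Lemma A.1, there are $F$ and $F'$ with $Q(e(x,F))\lesssim\sigma_x^2$ and $Q(e(y,F'))\lesssim\sigma_y^2$. If $y\notin F$ or $x\notin F'$, use (2.3).

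Otherwise, let $c$ be the coefficient of $Z(y)$ in $e(x,F)$, and let $c'$ be that of $Z(x)$ in $e(y,F')$. Then $e(y,F)=e(x,F)/c$ and $e(x,F')=e(y,F')/c'$. The products (2.4) based on $F$ and $F'$ have $\mu_t\lesssim\sigma_x^4/c^2$ and $\mu_t\lesssim\sigma_y^4/c'^2$, respectively. If $|cc'|\ge1/2$, the smaller bound is $\lesssim\sigma_x^2\sigma_y^2$.

If $|cc'|<1/2$, the residual

$$\{e(x,F)-c\,e(y,F')\}/(1-cc')$$

has coefficient one at $x$ and zero at $y$. Its $Q$ is $\lesssim\sigma_x^2$, because $c^2\sigma_y^2\le Q(e(x,F))$. Lemma A.1(d), applied to $E\setminus y$, gives a set $F''\not\ni y$ with $Q(e(x,F''))\lesssim\sigma_x^2$. Now use (2.3) with $F''$ and $F'$.

Finally, let $\ell\ge1$. As in the proof of Lemma A.1(c), the range $\omega\ge1/(2\bar d)$ carries at least half of the integral in (A.2). On that range, the factors in Lemma A.1(a) that come from points at distance at least one are bounded below. Hence $\sigma_x^2\gtrsim S(d)$. The reverse inequality follows from Lemma A.1(b), and the argument for $y$ is the same. ∎

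**Lemma A.3.** *Let $f\in\mathcal F$. In* (2.6)*, allow any densities $p_t$ and any measurable choice of corrected product that depends only on $(t,d,d')$.*

(a) *For $L\ge r$, $|\mathbb E\hat\theta(w(\cdot/L))-f(\nu)|\lesssim f_0(\nu)(L\nu)^{-\beta}$.*

(b) *If $\varrho=1$ and $W$ is supported in $[0,1]$, then $\operatorname{var}\hat\theta(W)\lesssim T^{-1}\int W(t)^2\big(\int p_t^2\mu_t\big)\,dt$.*

(c) *For the one-sided product and $p_t(d,d')=p(d)p(d')$,*

$$\operatorname{var}\hat\theta(W)\lesssim T^{-1}\|W\|_2^2\Big\{f_0(\nu)+\varrho^{-1}\int p^2S\Big\}^2.$$

**Proof.** By (2.5) and the Mecke formula, $\mathbb E\{\hat\theta(W)\mid X\}$ is (2.6) with $Y(a)Y(a+t)$ in place of $\hat U$. The process $Y$ is stationary with spectral density $f_Y(\omega)=|\hat\phi(\omega/\nu)|^2f(\omega)$. The vanishing moments of $\phi$ and (C1) give $f_Y\lesssim f_0(\nu)$.

The polynomial in (3.1) has $P(0)=f(\nu)$ and coefficients of size $\lesssim f_0(\nu)$. It follows that

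$$|f_Y(\omega)-P(\omega/\nu-1)|\lesssim f_0(\nu)|\omega/\nu-1|^\beta\quad\text{for all real }\omega.$$

The expectation in (a) is $(2\pi)^{-1}\int\hat w(u)f_Y(\nu+u/L)\,du$. The Schwartz kernel $\hat w/(2\pi)$ has integral one and vanishing moments of all positive orders. This proves (a).

The covariance operator of $Y$ has norm $\lesssim f_0(\nu)$. The variance formula for Gaussian quadratic forms therefore gives

$$\operatorname{var}\mathbb E\{\hat\theta(W)\mid X\}\lesssim T^{-1}f_0(\nu)^2\|W\|_2^2.$$

This is within the bound in (c) and, by (A.1), within the bound in (b).

Given $X$, regard the errors as marks. Then $\hat\theta(W)$ is a Poisson U-statistic with kernel $\varrho^{-2m-2}\Psi$, where

$$\Psi=\frac4{\pi T}\iint W(t)\cos(\nu t)\,\phi_a(x)\phi_{a+t}(y)\,p_t(d,d')\,U\,dt\,da.$$

Let $\Psi_A$ be the integral of $\Psi$ over the marked coordinates outside $A$. For a symmetric kernel in $n$ variables, normalized by $\varrho^{-n}$, the variance is $\sum_{j=1}^n j!\binom nj^2\varrho^{-j}\|\Psi_{\{1,\dots,j\}}\|_2^2$ (Reitzner and Schulte (2013, Lemma 3.5)). Symmetrizing gives

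$$\operatorname{var}\{\hat\theta(W)\mid X\}\lesssim\sum_{A\ne\emptyset}\varrho^{-|A|}\|\Psi_A\|_2^2. \tag{A.3}$$

We claim that $\mathbb EU^2\lesssim\mu_t(d,d')$ at all admissible $x,y$. Every distance other than $|x-y|$ is comparable to its value at $x=a$, $y=a+t+r$. Moreover, $|x-y|\le t+r$, and the formulas for $S(x,F)$ and $S(y,F)$ are nondecreasing in this one distance. The claim follows from Lemma A.1(b) and the Gaussian fourth-moment bound. Since $\iint|\phi_a(x)\phi_{a+t}(y)|\,da\,dt\lesssim1$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|\Psi\|_2^2\lesssim T^{-1}\int W(t)^2\Big(\int p_t^2\mu_t\Big)dt.$$

In (b), fixing one coordinate confines all the others to a bounded set. Hence $\|\Psi_A\|_2\lesssim\|\Psi\|_2$, which proves (b).

In (c), the same bound holds if $A$ meets both $(x,z)$ and $(y,z')$, and then $\varrho^{-|A|}\le\varrho^{-2}$. If $A$ lies within $(x,z)$, then $\|\Psi_A\|_2\lesssim\|\Psi_{(x,z)}\|_2$, where

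$$\Psi_{(x,z)}=\frac4{\pi T}\int\phi_a(x)\,p(d)\,e(x,F)\Big\{\int W(t)\cos(\nu t)Y(a+t)\,dt\Big\}da.$$

The term in braces is Gaussian with variance $\lesssim f_0(\nu)\|W\|_2^2$. Thus

$$\mathbb E\|\Psi_{(x,z)}\|_2^2\lesssim T^{-1}f_0(\nu)\|W\|_2^2\int p^2S.$$

The other side is treated in the same way, and (A.3) gives (c). ∎

In the next two lemmas, $\varrho=1$ and $r$ is any number in $(0,1]$. Put $g(\omega)=f_0(|\omega|\vee1)$, which also satisfies (C1). A subscript $g$ means that $g$ replaces $f_0$. A superscript $r$ means that every distance $h$ is replaced by $h+r$.

Let $\Lambda$ be the set of sampling times and $\Lambda_i=\Lambda\cap[t_i-5,t_i+5]$. Let $\eta_i$ be the largest $\eta\le1$ such that no open interval of length $2\eta$ contains more than $10M+7$ points of $\Lambda_i$. Define

$$q_i=\eta_i^{-4M-2}\,q_i',\qquad q_i'=\sum_{t_i\in F\subset\Lambda_i,\ |F|\le M+1}\frac1{S_g^r(t_i,F)}.$$

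A *bump at $t_i$* is a $C^M$ function $u$ supported in $[t_i-2r,t_i+2r]$ with $|u^{(l)}|\le r^{-l}$ for $l\le M$.

**Lemma A.4.** *For every finite $\Lambda$, every $\lambda$ on $\Lambda$, and any bumps $u_i$ at $t_i$,*

$$\sum_i\lambda(u_i)^2/q_i\lesssim Q_g(\lambda).$$

**Proof.** Let $u$ be a bump at $t_i$, and let $F\subset\Lambda_i$ have at most $M+1$ points. If $\delta_F(u)\ne0$, there is an $x\in F$ within $2r$ of $t_i$; take $x=t_i$ if possible. Let $G$ consist of the points of $F$ within $5r$ of $x$, and put $P_G(t)=\prod_{z\in F\setminus G}(t-z)$. Then $\delta_F(u)=\delta_G(u/P_G)$, and the derivative bound gives

$$|\delta_F(u)|\lesssim\prod_{z\in F\setminus x}(r+|z-x|)^{-1}.$$

We have $D_g\ge D_g^r$, and replacing $x$ by $t_i$ changes the regularized distances by bounded factors. Thus $\delta_F(u)^2/D_g(F)\lesssim q_i'$. By Lemma A.1(c),

$$\lambda(u)^2\lesssim q_i'\,Q_g(\lambda) \tag{A.4}$$

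for every $\lambda$ on $\Lambda_i$ with at most $10M+7$ atoms.

Next, $g(\omega+\xi)\le(1+|\xi|)^{2M}g(\omega)$. For a smooth compactly supported $\chi$, with $\chi_a=\chi(\cdot-a)$, Plancherel's identity in $a$ therefore gives

$$\int Q_g(\chi_a\lambda)\,da\lesssim Q_g(\lambda)\int|\hat\chi(\xi)|^2(1+|\xi|)^{2M}d\xi. \tag{A.5}$$

We use (A.5) twice. First, let $\lambda$ be any measure on $\Lambda_i$. Take $\chi$ to be a fixed function rescaled to have support in $(-\eta_i,\eta_i)$ and $\|\chi\|_2=1$. Then $\lambda(u)=\int(\chi_a\lambda)(\chi_au)\,da$, with $a$ ranging over an interval of length at most six. The function $\chi_au$ is $O(\eta_i^{-M-1/2})$ times a bump, and (A.4) applies to $\chi_a\lambda$. The last integral in (A.5) is $O(\eta_i^{-2M})$. Hence

$$\lambda(u)^2\lesssim\eta_i^{-4M-1}q_i'\,Q_g(\lambda)=\eta_i\,q_i\,Q_g(\lambda).$$

Second, let $\lambda$ be any measure on $\Lambda$. Take $\chi=1$ on $[-3,3]$, with support in $[-4,4]$. If $|a-t_i|\le1$, then $\chi_a\lambda$ is supported on $\Lambda_i$ and $(\chi_a\lambda)(u_i)=\lambda(u_i)$. Therefore

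$$\sum_i\frac{\lambda(u_i)^2}{q_i}\lesssim\int Q_g(\chi_a\lambda)\sum_{i:|t_i-a|\le1}\eta_i\,da.$$

For each $i$ in the inner sum, the number of terms is $\lesssim1/\eta_i$. That sum is thus bounded, and (A.5) completes the proof. ∎

**Lemma A.5.** *For $\ell\ge r$, $\ \mathbb E\sum_{i,j}q_iq_j\,\mathbb I(\ell\le t_j-t_i\le2\ell)\lesssim N\ell\,\Gamma(\ell)$.*

**Proof.** Expand $q_i'q_j'$ as a sum over sets $F,F'$, and apply the Mecke formula to their at most $2M+2$ points. After these points are added, $\eta_i<\epsilon$ requires at least $8M+6$ other points in an interval of length $2\epsilon$ near $t_i$. This has probability $\lesssim\epsilon^{8M+5}$. Hence $\mathbb E(\eta_i\eta_j)^{-4M-2}\lesssim1$, uniformly in the added points.

Translate so that $t_i=0$ and $t_j=t$. For each of the finitely many patterns of overlap between $F$ and $F'$, it remains to show that

$$\int\frac{dz}{S_g^r(0,F)\,S_g^r(t,F')}\lesssim\Gamma(t), \tag{A.6}$$

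where $z$ lists the at most $2M$ points of $(F\cup F')\setminus\{0,t\}$.

Assign each such point to the nearer of $0$ and $t$. Let $a_1\le a_2\le\cdots$ be the distances from $0$ of the points assigned to $0$; they are at most five. Extend this list to length $m=3M$ by increasing numbers in $[5,6]$, and put $d_j=2^j(r+a_j)$. Construct $d'$ in the same way from the points assigned to $t$. Map each point to its anchor in $E=E(t,d,d')$, leave $0$ and $t$ fixed, and let $F^*$ be the image of $F$.

Every distance in $F^*$ is $\gtrsim$ the corresponding regularized distance in $F$. Distances from $0$ are also $\lesssim$ their regularized counterparts, because a point $z$ assigned to $t$ has $|z|\ge\max(|z-t|,t/2)$. Since $D_g$ is nonincreasing in the distances,

$$S_g(0,F^*)\lesssim S_g^r(0,F).$$

Add the last $M$ left anchors to $F^*$, and call the result $F^{**}$. This set has bounded diameter, and each new point is at distance $\asymp1$ from all its other points. By (C1), $\min(\omega,1)^{2M}f_0(\omega)\le g(\omega)$. Thus $D_w(F^{**})\lesssim D_g(F^*)$ for $w\in F^*$. For a new point $w$, every factor in $D_w(F^{**})$ is $\lesssim\min(\omega,1)^2$, and comparison with the term $w=0$ of $D_g(F^*)$ gives the same bound. Consequently,

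$$\sigma^2(0,E)\lesssim S(0,F^{**})\lesssim S_g^r(0,F),$$

and similarly at $t$. Now integrate over $z$ and the padding variables. On each of finitely many regions, the map to $(d,d')\in\mathcal D^2$ is injective with constant Jacobian. This proves (A.6). ∎

*Reduction of part* (i). Let $\varrho=1$ and $r=1/\nu$. Put

$$L_k=2^kr,\qquad\bar n_k=NL_k\{\nu f_0(\nu)\}^2\,\Gamma(L_k),\qquad V_k=\frac{4^k}{\bar n_k}=\frac{L_k}{Nf_0(\nu)^2\Gamma(L_k)}.$$

Apply Lemma A.4 to a residual admissible for $\sigma_i^2$, using a bump that is supported in $(t_i-r,t_i+r)$ and bounded below at $t_i$. Since $Q_g\le Q$, this gives $\sigma_i^{-2}\lesssim q_i$. Lemma A.5 then gives $n_k\lesssim\bar n_k$.

Suppose that $N\ge4\bar d$ and $L_k\le N/8$. In the Mecke formula for (3.2), restrict to $t_i\in[N/4,N/2]$. Restrict also to the event that the points in $[t_i-\bar d,t_i)\cup(t_j,t_j+\bar d]$ are exactly the anchors of $t_i+E(t_j-t_i,d,d')$ for some $d,d'\in\mathcal D$. These configurations have density $e^{-2\bar d}$ in $(d,d')$. All their other points are available for predicting each member of the pair, so $n_k\gtrsim\bar n_k$.

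In the remaining cases, (A.1) gives $V_k\gtrsim2^k\nu/N\gtrsim1$, and hence also $4^k/n_k\gtrsim1$. Thus (3.3) is equivalent to

$$\mathcal R\asymp\mathcal S,\qquad\text{where }\ \mathcal S=\sum_{k\ge0}s_k,\quad s_k=\min(4^{-\beta k},V_k). \tag{A.7}$$

*Upper bound in part* (i). Let $k^*$ be the first $k$ with $V_k>4^{-\beta k}$ or $L_k>N/8$. Then $s_{k^*}\asymp4^{-\beta k^*}$. If $k^*=0$ or $N<4\bar d$, then $\mathcal S\asymp1$ and the zero estimator suffices.

Otherwise take $L=L_{k^*-1}$. By Lemma A.3(a), the squared relative bias is $\lesssim s_{k^*}$. By Lemma A.2,

$$\int p_t^2\mu_t=\Big(\int\mu_t^{-1}\Big)^{-1}\asymp1/\Gamma(t+r).$$

Split the lag window at $t=1$, and apply Lemma A.3(b) and (c) to the two parts. Using (A.1) to absorb the term $f_0(\nu)$ in (c), we obtain

$$\operatorname{var}\hat f_L\lesssim\frac1N\int_0^L\frac{dt}{\Gamma(t+r)}\lesssim f_0(\nu)^2\sum_{k<k^*}V_k\le f_0(\nu)^2\,\mathcal S.$$

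*Lower bound in part* (i). Fix a smooth, even, nonnegative $\psi\not\equiv0$ supported in $\{8\le|t|\le9\}$. Define

$$R_k(t)=f_0(\nu)L_k^{-1}\psi(t/L_k)\cos(\nu t)=\int e^{it\omega}h_k(\omega)\,d\omega,$$

so that

$$h_k(\omega)=\frac{f_0(\nu)}{4\pi}\big\{\hat\psi(L_k(\omega-\nu))+\hat\psi(L_k(\omega+\nu))\big\}.$$

Uniformly in $k$,

$$h_k(\nu)=\frac{f_0(\nu)}{2\pi}\int\psi(u)\cos^2(2^ku)\,du\gtrsim f_0(\nu),\qquad|h_k(\omega)|\lesssim\frac{f_0(|\omega|\vee\nu)}{1+L_k\big||\omega|-\nu\big|}. \tag{A.8}$$

The second bound uses (C1) and the rapid decay of $\hat\psi$. By Taylor's theorem, $h_k$ satisfies (3.1) with a constant $\lesssim2^{\beta k}$.

Put $a_k=\epsilon s_k/\sqrt{\mathcal S}$ and $h=\sum_k a_kh_k$, where $\epsilon>0$ is a small constant. Since $s_k\le\min(\mathcal S,4^{-\beta k})$, summing two geometric series gives $\sum_k a_k2^{\beta k}\lesssim\epsilon$. For small $\epsilon$, therefore,

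$$f_0+h\in\mathcal F,\qquad|h|\le g/2,\qquad h(\nu)\gtrsim\epsilon f_0(\nu)\sqrt{\mathcal S}.$$

Under the hypotheses $f_0$ and $f_0+h$, write $X=X'+X''$ with independent terms. Here $X'$ has spectral density $f_0-g$ and the same law under both hypotheses, and $X''$ is stationary with spectral density $g$ or $g+h$. Reveal $X'$ to the statistician. Given $\Lambda$, the remaining data have covariance $\Sigma$ or $\Sigma+H$, where $\Sigma$ is the matrix of $Q_g$ and $H_{ij}=\sum_k a_kR_k(t_i-t_j)$. The eigenvalues of $\Sigma^{-1/2}H\Sigma^{-1/2}$ lie in $[-1/2,1/2]$. Hence the conditional Kullback–Leibler divergence is at most the squared Frobenius norm

$$\mathcal I=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F^2.$$

Let $\mathcal H$ be the Sobolev space $H_0^{M+1}(-2,2)$, whose norm dominates the $C^M$ norm. By Lemma A.4 and duality, the operator

$$\mathsf A:\bigoplus_i\mathcal H\to\mathbb R^\Lambda,\qquad\mathsf A(u_i)=\Sigma^{-1/2}\sum_iq_i^{-1/2}u_i((\cdot-t_i)/r)\big|_\Lambda,$$

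has norm $\lesssim1$. The same is then true of $\mathsf A\otimes\mathsf A$.

Take a smooth partition of unity formed by translates of one function at scale $r$, with supports $[(l-1)r,(l+1)r]$, $l\in\mathbb Z$. Assign each member whose support meets $\Lambda$ to one sampling time in that support. Let $\chi_i$ be the sum of the members assigned to $t_i$. On $\Lambda^2$, the matrix $H$ is the sum over $(i,j)$ of the functions

$$\chi_i(x)\chi_j(y)\sum_ka_kR_k(x-y).$$

Level $k$ contributes to the $(i,j)$ term only if $4L_k\le|t_i-t_j|\le13L_k$, which holds for at most two values of $k$. After rescaling by $r$, its norm in $\mathcal H\otimes\mathcal H$ is $\lesssim a_kf_0(\nu)/L_k$. Consequently,

$$\mathcal I\lesssim\sum_k\frac{a_k^2f_0(\nu)^2}{L_k^2}\sum_{i,j}q_iq_j\,\mathbb I(4L_k\le|t_i-t_j|\le13L_k). \tag{A.9}$$

Lemma A.5 now gives $\mathbb E\mathcal I\lesssim\sum_k a_k^2/V_k\le\epsilon^2$. The two hypotheses have bounded divergence, so the minimax squared error is at least a constant times $h(\nu)^2$ (Tsybakov (2009, Theorem 2.2)). This proves (A.7).

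*Part* (ii). Put $b=\tau^2+\int_\varrho^\infty f_0$ and $A=(T\nu)^{-1}\{1+b/(\varrho f_0(\nu))\}^2$.

For the upper bound, take $\nu=1$. By (A.2) and (C1), $S(d)\lesssim\tau^2+\int_1^\infty f_0$, so $S(d)/\varrho\lesssim f_0(1)+b/\varrho$. Lemma A.3 bounds the relative risk by a constant times $L^{-2\beta}+AL$. If $A$ is below a small constant, the choice $L=A^{-1/(2\beta+1)}$ is admissible, since $A\ge1/T$. Otherwise use the zero estimator.

For the lower bound, take $\varrho=1$, so that $\nu<1$. Enlarging $T$ only reduces the risk, so we may assume $T\nu\ge1$. Use a single perturbation $h=ah_k$, with $L_k=2^k/\nu$ and $a=\epsilon2^{-\beta k}$. Let the stationary component have density $g_\nu=f_0(|\cdot|\vee\nu)\ge g$. The function $R_k$ is smooth at unit scale, so (A.9) holds with $r=1$. Lemma A.5 and (A.1) give

$$\mathbb E\mathcal I\lesssim a^2Tf_0(\nu)^2/(L_kb^2).$$

We also need the bound for a continuous record. Removing the errors can only increase $\mathcal I$. Let $(\lambda_l)$ be a basis of the measures on $\Lambda$ whose transforms are orthonormal in $L^2(g_\nu)$. Bessel's inequality gives

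$$\mathcal I\le\int(h/g_\nu)^2\sum_l|\hat\lambda_l|^2g_\nu.$$

Let $\chi$ be a smooth cutoff at scale $T$ that equals one on $[0,T]$. For any complex measure $\lambda$ on $\Lambda$, $2\pi\hat\lambda=\hat\lambda*\hat\chi$. Also $g_\nu(\omega)/g_\nu(\xi)\le(1+|\omega-\xi|/\nu)^{2M}$. The Cauchy–Schwarz inequality therefore gives $|\hat\lambda(\omega)|^2g_\nu(\omega)\lesssim T\int|\hat\lambda|^2g_\nu$. It follows that $\sum_l|\hat\lambda_l|^2g_\nu\lesssim T$, and (A.8) yields $\mathcal I\lesssim a^2T/L_k$.

Together the two bounds give $\mathbb E\mathcal I\lesssim2^{-(2\beta+1)k}/A$. Choosing the least $k\ge0$ with $2^{-(2\beta+1)k}\le A$ proves (3.4). This completes the proof of Theorem 1. ∎

**Proof of Corollary 2.** Take $\varrho=1$, and put $\vartheta_j=\min\{1,(s-j+1)_+\}$ and $n=\lceil s\rceil$. For $x\in\{0,\ell\}$, let $\rho_1\le\rho_2\le\cdots$ be the distances from $x$ to the other points of $E(\ell,d,d')$. We claim that

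$$\sigma^2(x,E)\asymp\prod_j\rho_j^{2\vartheta_j}. \tag{A.10}$$

For the lower bound, restrict the integral in Lemma A.1(a) to $[1/\rho_n,2/\rho_n]$. There $f_0\asymp\omega^{-2s-1}$, because $\rho_n\le\bar d$ and $\alpha\le1$. For the upper bound, let $F$ consist of $x$ and its $n$ nearest neighbors. Each point of $F$ is at distance at least $\rho_n/2$ from some other point of $F$. As $s$ is not an integer,

$$D(F)\le\int_0^\infty\omega^{2n-2}\min(\omega,2/\rho_n)^2\,\omega^{-2s-1}d\omega\asymp\rho_n^{2s-2n}.$$

This proves (A.10).

The resulting expression is symmetric in the $d_j$ and in the $d_j'$, and is stable under bounded rescaling of each. We may therefore compute the order of $\Gamma(\ell)$ with the cube $[r,r+1]^m$ in place of $\mathcal D$. For $z\ge1$, put

$$J_c(z)=\int_0^1(u+1/z)^{-c}du.$$

Then $J_c(z)\asymp z^{(c-1)_+}$ if $c\ne1$, and $J_1(z)=\log(1+z)$.

Write $K=2^k$ and $\ell=K/\zeta$, and first suppose $\ell\le1$. Cover the domain by regions in which $a$ of the $d_j$ and $b$ of the $d_j'$ lie in $[r,r+\ell]$, and the rest lie in $[r+\ell/2,r+1]$. Up to constants, the ordered distances from $0$ are the $a$ inner values, then $b+1$ copies of $\ell$, then the outer values. The list for the point $\ell$ is analogous.

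Since $\vartheta_j$ is nonincreasing, a product of the powers $-2\vartheta_j$ or $-4\vartheta_j$ of ordered variables is the largest of its rearrangements. Its integral is thus comparable to the product of the one-dimensional integrals. With $c=a+b+1$, we obtain

$$\frac{\bar n_k}N\asymp K^{-4s}\sum_{a,b=0}^m\ell^{\,c+4(s-c)_+}\prod_{j\le a}J_{2\vartheta_j}(K)\prod_{j\le b}J_{2\vartheta_j}(K)\prod_{j>c}J_{4\vartheta_j}(1/\ell). \tag{A.11}$$

For $\ell\ge1$ the two sides factor, and

$$\bar n_k/N\asymp\ell\,\zeta^{-4s}\prod_jJ_{2\vartheta_j}(\zeta)^2. \tag{A.12}$$

Suppose that $J_1$ does not occur. The increments of $\kappa_j$ and of $j+4(s-j)_+$ are $1-2\vartheta_j$ and $1-4\vartheta_j$. Hence (A.11) has order $\max_{a,b\le n}\ell^{\gamma_{ab}}K^{-\kappa_a-\kappa_b}$, and (A.12) has order $\ell\zeta^{-2\kappa_*}$.

We have $\kappa_a\ge\max(a,s)$ and $\gamma_{ab}\le\max(a+b+1,n)$, so $\gamma_{ab}\le\kappa_a+\kappa_b+1$. After division by $K$, each monomial from (A.11) is therefore nonincreasing in $K$. Their maximum agrees with (A.12) at $K=\zeta$. Thus, for all $k$,

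$$NV_k\asymp\min\Big\{K\zeta^{1+2\kappa_*},\ \min_{a,b\le n}\zeta^{\gamma_{ab}}K^{2+\kappa_a+\kappa_b-\gamma_{ab}}\Big\}.$$

Every exponent of $K$ is at least one. Summing the geometric series in (A.7) gives (3.5).

The function $J_1$ occurs only for fractional parts $1/4$ and $1/2$. It then appears at most twice in each term, with argument at most $\zeta$. For $s=1/2$, (A.11) and (A.12) give

$$\bar n_k/N\asymp\ell\,\{K^{-1}+\zeta^{-1}\log(1+\zeta)\}^2\quad\text{for all }k,$$

and (3.6) follows. ∎

**Proof of Theorem 3.** Let $\|b\|$ be the norm in $L^2([0,T]^2)$. Conditionally on $X$, the variance of $\hat f$ is at least that of its second Poisson chaos, to which the diagonal terms do not contribute. Under $f_0$, $\mathbb EZ(x)^2Z(y)^2\ge R_0^2$, so

$$\operatorname{var}\hat f\ge2\varrho^2R_0^2\|b\|^2.$$

Compare $f_0$ with $f_0+ah_k\in\mathcal F$, where $a=\epsilon2^{-\beta k}$ and $L_k=2^k/\nu$. Since $R_k(0)=0$, the two expectations of $\hat f$ differ by

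$$a\varrho^2\Big|\iint b(x,y)R_k(x-y)\,dx\,dy\Big|\lesssim af_0(\nu)\,\varrho^2\|b\|\sqrt{T/L_k}.$$

The two targets differ by $\gtrsim af_0(\nu)$. Hence either one of the two biases is $\gtrsim af_0(\nu)$, or $\varrho^4\|b\|^2\gtrsim L_k/T$. The maximal relative risk is therefore

$$\gtrsim\min\big\{4^{-\beta k},\ 2^kR_0^2/(N\varrho\,\nu f_0(\nu)^2)\big\}.$$

Maximizing over $k\ge0$ gives the result. ∎

**Proof of Theorem 4.** Take $\varrho=1$, and choose $\phi$ for the smoothness $\bar\beta$. If $\nu>N$ or $N<4\bar d$, then $\mathcal R\asymp1$ and we set $\tilde f=0$. Otherwise use the $O(\log N)$ levels with $L_k\le N/8$. Put

$$W_0=w(\cdot/L_0),\qquad W_k=w(\cdot/L_k)-w(\cdot/L_{k-1}),\qquad\theta_k=\mathbb E\hat\theta(W_k).$$

The number $\theta_k$ does not depend on the choice of $U$ or $p_t$. By Lemma A.3(a), $|\theta_k|\lesssim2^{-\beta k}f_0(\nu)$. The first omitted level has $V_k\gtrsim1$, so

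$$\Big\{\sum_k\theta_k-f(\nu)\Big\}^2\lesssim f_0(\nu)^2\,\mathcal R. \tag{A.13}$$

*Candidates.* Partition $\mathcal D$ and $\mathcal D^2$ into cells by intersecting them with products of dyadic intervals $[2^jr,2^{j+1}r)$, and discard cells of volume zero.

- If $L_k\le1$, a candidate consists of a cell $\Delta\subset\mathcal D^2$ and a corrected product. Take $p_t$ uniform on $\Delta$, and put $V=L_k\mu/(N|\Delta|)$. Here $\mu$ is evaluated at $t+r=L_k$ and a fixed point of $\Delta$. It may be infinite for an intrinsic process.
- If $L_k>1$, a candidate is a cell $\Delta\subset\mathcal D$. Use the one-sided product with $p$ uniform on $\Delta$, and put $V=L_kS(d)^2/(N|\Delta|^2)$ for a fixed $d\in\Delta$.

Condition (2.1) says nothing about residuals with $Q=\infty$, so these must be avoided without knowing $f_0$. At the levels with $L_k\le1$, we therefore keep only corrected products whose sets have at least $M+1$ points. By (C1), their residuals have finite $Q$.

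This restriction costs only a constant, provided that we use $m=4M$ anchors on each side and adjust $\bar d$ and $\phi$ accordingly. To see this, start from a configuration with $3M$ anchors on each side and its best corrected product. Append $M$ further anchors on each side, at distances $\asymp1$ from one another and from the original points. They can range over a fixed set of positive volume. Add the new left anchors to both $F$ and $F'$. This preserves the form (2.3) or (2.4). As in the proof of Lemma A.5, each new factor in $D$ is bounded, so $S(x,F)$ and $S(y,F')$ increase by at most a constant. Thus $\int\mu_t^{-1}\gtrsim\Gamma(t+r)$ still holds for the best restricted product. Lemmas A.2 and A.3 apply to $m=4M$ without change, and appending anchors increases $S(d)$ by at most a constant, by (A.2).

There are $O((\log N)^{2m+1})$ candidates in all. On the support of $W_k$ we have $t+r\asymp L_k$. By stability, (A.1) and Lemma A.3, each candidate gives an unbiased estimator $\hat\theta$ of $\theta_k$ with variance $\lesssim V$. Splitting the integrals of $\mu_t^{-1}$ and $S^{-1}$ into cells shows that the smallest $V$ at level $k$ satisfies

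$$V_k^*\lesssim(\log N)^{2m}f_0(\nu)^2V_k. \tag{A.14}$$

*Estimating $V$.* Call a candidate *present* if the design contains a translate of $E(\ell,d,d')$ with $\ell\in[L_k,2L_k]$ and $(d,d')\in\Delta$. When $L_k>1$, require only a translate of $\{0,-d_1,\dots,-d_m\}$ with $d\in\Delta$. Choose the first such tuple in lexicographic order. Obtain $\hat V$ from $V$ by replacing each residual variance, or $S(d)$, with the corresponding squared residual at this tuple.

Given the design, each of these residuals is centered Gaussian, with variance comparable to the quantity it replaces. The ratio of its square to that quantity falls outside $[\epsilon^2,1/\epsilon]$ with probability $\lesssim\epsilon$. Take $\epsilon=(\log N)^{-2m-2}$ and $G=\epsilon^{-4}$. By Chebyshev's inequality and a union bound, with probability $1-O(1/\log N)$ all present candidates satisfy

$$G^{-1}\le\hat V/V\le G,\qquad(\hat\theta-\theta_k)^2\le GV. \tag{A.15}$$

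Divide $[0,N]$ into intervals of length $2\bar d+3$. Independently, each contains a tuple of the required type with probability $\gtrsim\min(L_k,1)|\Delta|$. By (A.1), $N\min(L_k,1)|\Delta|\gtrsim f_0(\nu)^2/V$. A candidate is therefore absent with probability at most $\exp\{-cf_0(\nu)^2/V\}$. Hence, with probability $1-O(1/\log N)$, at every level either the best candidate is present or $V_k^*\ge f_0(\nu)^2/\log N$.

*Thresholding.* At each level, select the present candidate with the smallest $\hat V$. Put $\tilde\theta_k=\hat\theta$ if $|\hat\theta|>2G\hat V^{1/2}$. Put $\tilde\theta_k=0$ otherwise, or if no candidate is present. Define $\tilde f=\sum_k\tilde\theta_k$.

On the events above, (A.15) gives $|\hat\theta-\theta_k|\le G\hat V^{1/2}$, and so

$$|\tilde\theta_k-\theta_k|\le3\min(|\theta_k|,G\hat V^{1/2}),$$

with $\hat V=\infty$ when no candidate is present. If the best candidate is present, then $\hat V\le GV_k^*$. If it is absent, then $\theta_k^2\lesssim f_0(\nu)^2\le V_k^*\log N$. In either case, (A.14) gives

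$$(\tilde\theta_k-\theta_k)^2\lesssim(\log N)^Cf_0(\nu)^2s_k.$$

Summing over the $O(\log N)$ levels and using (A.7) and (A.13) completes the proof. ∎
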